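# TRIO: Data Heterogeneity Can Replace Lower-Level Strong Convexity in Decentralized Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Without lower-level strong convexity (LLSC), an agent's hyper-objective can be discontinuous. Methods such as DUET therefore regularize the lower level and report KKT residuals. We show that the variation of data across agents can do the work of strong convexity. Suppose that the local datasets $z$ have an unknown density with $k\ge1$ derivatives, and that the smooth convex lower-level objective satisfies $\nabla^2_{yy}g+\nabla^2_{yz}g\,\nabla^2_{zy}g\succeq\sigma I$. This condition is weaker than LLSC, and it holds for softmax regression with one sample per class. We prove that the unregularized population hyper-objective then has $k+1$ bounded derivatives, even if every agent's hyper-objective is discontinuous. We also prove a converse. Our algorithm, Tikhonov–Richardson optimization (TRIO), finds a point where the true population hypergradient has norm at most $\epsilon$. It uses $\tilde O(\epsilon^{-2})$ communication rounds, the order known under LLSC, and $\tilde O(\epsilon^{-2-1/k})$ agents. Every method needs $\Omega(\epsilon^{-2-1/k})$ agents.

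## 1 Introduction

Consider $m$ agents at the nodes of a connected graph. Agent $i$ holds a dataset $z_i\in\mathbb R^N$ and communicates only with its neighbors. In decentralized bilevel optimization (DBO) with personalized lower levels, the agents seek a shared parameter $x\in\mathbb R^{p_1}$ that solves

$$\min_{x,\,y_1,\dots,y_m}\ \frac1m\sum_{i=1}^m f(x,y_i,z_i)\quad\text{s.t.}\quad y_i\in\mathcal S(x,z_i):=\arg\min_{y\in\mathbb R^{p_2}}g(x,y,z_i).\tag{1}$$

The upper-level (UL) objective $f$ may be nonconvex. The lower-level (LL) objective $g$ is convex in $y$, but need not be strongly convex.

In meta-learning and hyperparameter tuning, the agents are a sample of tasks, and $x$ should also serve new tasks. If the $z_i$ are drawn independently from a density $\rho$, the goal is the population hyper-objective

$$\Phi(x):=\mathbb E_{z\sim\rho}\,f(x,y^*(x,z),z),\qquad y^*(x,z)\in\mathcal S(x,z).\tag{2}$$

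Without LLSC, $y^*(x,z)$ can jump as $x$ moves, and finding a small hypergradient is intractable in the worst case (Chen et al., 2024). Qin et al. (2025) identified the choice of a stationarity measure as a basic difficulty for DBO in this setting. Their algorithm, DUET, adds a vanishing quadratic regularizer to $g$. Its guarantees concern the regularized hypergradient and a KKT residual of (1). It treats data heterogeneity as a second difficulty, to be handled by gradient tracking.

This leaves three questions open. When does the true hypergradient $\nabla\Phi$ exist? Does a small regularized hypergradient say anything about it? What does giving up LLSC cost?

We find that the second difficulty can cure the first. We replace LLSC by the *curvature–heterogeneity condition*

$$\nabla^2_{yy}g+\nabla^2_{yz}g\,\nabla^2_{zy}g\ \succeq\ \sigma I.\tag{3}$$

In words, along every direction in $y$, either $g$ is curved or its slope depends on the data. Our contributions are as follows.

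- **A replacement for LLSC.** Under (3), $\Phi$ is smooth, and the regularized population objective is smooth in the regularization parameter all the way to zero (Theorem 1). The bounds are polynomial in the problem constants. Apart from degeneracies of infinite order, (3) is necessary for such bounds to hold at all orders (Proposition 2).

- **A meaning for DUET's measure.** With regularization $\mu\ge1/m$, DUET's hypergradient is within $\tilde O(\mu+(m\mu)^{-1/2})$ of $\nabla\Phi$ (Theorem 3). If $m\mu\to0$, it can vanish at a point where $\|\nabla\Phi\|\ge1/2$. The KKT residual can vanish there for every $m$ (Proposition 6).

- **True stationarity at the LLSC communication rate.** TRIO extrapolates over $k$ regularization levels and reaches $\|\nabla\Phi\|\le\epsilon$ in $\tilde O(\epsilon^{-2})$ rounds (Theorem 4).

- **The price of dropping LLSC.** In fixed dimension, $\epsilon^{-2-1/k}$ agents are necessary and, up to a logarithm, sufficient (Theorems 4 and 5). The exponent does not depend on the data dimension $N$.

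## 2 Related Work

**1) Bilevel optimization with and without LLSC.** Under LLSC the hyper-objective is smooth (Ghadimi & Wang, 2018), and $O(\epsilon^{-2})$ rounds suffice for DBO (Liu et al., 2022). Without LLSC, Liu et al. (2023), Lu & Mei (2024), Abolfazli et al. (2025) and Qin et al. (2025) bound KKT residuals of constrained reformulations.

Guarantees for the hyper-objective itself use Polyak–Łojasiewicz or error-bound conditions (Chen et al., 2024; Chen et al., 2025), uniform convexity (Wu et al., 2026), or local Lipschitz continuity of the hyper-objective (Yang et al., 2026). Applied to an agent, each of these rules out jumps. Table 1 compares the closest decentralized results.

| Algorithm | Lower-level assumption | Quantity made at most $\epsilon$ | Rounds |
|---|---|---|---|
| INTERACT (Liu et al., 2022) | Strongly convex | Hypergradient of (1) | $O(\epsilon^{-2})$ |
| DUET (Qin et al., 2025) | Convex, bounded multipliers | KKT residual of (1) | $\epsilon^{-5-o(1)}$ |
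| **TRIO** | Convex, (3), random data | Hypergradient of (2) | $\tilde O(\epsilon^{-2})$ |

*Table 1: Norms are not squared. The rows differ in both their assumptions and their measures.*

**2) Smoothing by randomness.** The idea that aggregation smooths discontinuous individual choices goes back to demand theory (Sondermann, 1975; Araujo & Mas-Colell, 1978).

Recent work usually adds a random linear term to the objective. Berthet et al. (2020) treat a parameter that enters the same linear term, so that the average is a convolution. Khanduri et al. (2025) perturb strongly convex, linearly constrained lower levels and obtain Goldstein stationarity. Jiang et al. (2026) show that perturbations give regularity at almost every $x$, but not in general at every $x$. Jacobian determinants for linearly perturbed problems appear in Chaudhuri et al. (2011) and Areces et al. (2026). In our setting no noise is added, and both $x$ and $z$ enter $g$ nonlinearly.

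Our change of variables adapts the parametrization of Minty (1962), using the quadratically penalized data adversary of Sinha et al. (2018). Richardson extrapolation of regularized problems is studied by Bach (2021). The rate $m^{-k/(2k+1)}$ that we obtain is familiar from density estimation (Tsybakov, 2009) and from smoothed maximum score estimation (Horowitz, 1992).

## 3 The Tikhonov–Richardson Optimization Algorithm (TRIO)

**1) The stationarity metric.** We call $x$ *$\epsilon$-stationary* if $\|\nabla\Phi(x)\|\le\epsilon$. Theorem 1 shows that this is well defined and does not depend on the selection $y^*$.

**2) Extrapolated quadratic regularization.** For $\mu\in(0,1]$, let

$$y_\mu(x,z):=\arg\min_y\Big\{g(x,y,z)+\frac\mu2\|y\|^2\Big\},\qquad \phi_\mu(x,z):=f(x,y_\mu(x,z),z).$$

Set $\Phi_\mu(x):=\mathbb E\,\phi_\mu(x,z)$ and $\Phi_0:=\Phi$. DUET's regularizer with parameter $\mu'$ corresponds to $\mu=\mu'/(1-\mu')$. Implicit differentiation gives $\nabla_x\phi_\mu(x,z)=h_\mu(x,y_\mu(x,z),z)$, where

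$$h_\mu:=\nabla_xf-\nabla^2_{xy}g\,\big(\nabla^2_{yy}g+\mu I\big)^{-1}\nabla_yf.\tag{4}$$

For $0<\mu\le1/k$, define the extrapolated direction

$$d_\mu(x,z):=\sum_{j=1}^k(-1)^{j+1}\binom kj\nabla_x\phi_{j\mu}(x,z).\tag{5}$$

For $k=1$ this is DUET's regularized hypergradient. For $k=2$ it is $2\nabla_x\phi_\mu-\nabla_x\phi_{2\mu}$.

**3) Consensus mechanism.** Let $M$ be a symmetric, doubly stochastic matrix supported on the graph. Assume that its eigenvalues on $\mathbf 1^\perp$ lie in $[-\lambda,\lambda]$, with $0<\lambda<1$. We use Chebyshev acceleration (Scaman et al., 2017). With $\mathsf T_r$ the Chebyshev polynomial of degree $r$, put $\widetilde M:=\mathsf T_r(M/\lambda)/\mathsf T_r(1/\lambda)$. This matrix is symmetric, fixes $\mathbf 1$, and satisfies

$$\big\|\widetilde M-\tfrac1m\mathbf 1\mathbf 1^\top\big\|\le2\big(1+\sqrt{1-\lambda}\big)^{-r}.\tag{6}$$

Applying it takes $r$ communication rounds.

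**4) The proposed algorithm.** All agents start at $x_0$. For $t=0,\dots,T-1$, agent $i$ performs two steps.

- *Step 1 (Local estimate).* Compute $d_{i,t}$ with $\|d_{i,t}-d_\mu(x_{i,t},z_i)\|\le\epsilon/8$, by approximately solving $k$ regularized LL problems and the $k$ linear systems in (4).
- *Step 2 (Update and mix).* Set $x_{i,t+1}=\sum_{j}[\widetilde M]_{ij}\,(x_{j,t}-\alpha d_{j,t})$.

The agents never evaluate $\rho$ or a derivative with respect to $z$.

## 4 Theoretical Convergence Rate Analysis

Fix an integer $k\ge1$ and constants $L\ge R\ge1$ and $\sigma\in(0,1]$. Derivatives are measured in operator norm.

**Assumption 1 (Data).** The datasets are independent with a common density $\rho\in C^k(\mathbb R^N)$ of compact support $K$. The envelope

$$\rho^*(w):=\max_{0\le j\le k}\ \max_{\|z-w\|\le1/L}\|\nabla^j\rho(z)\|$$

satisfies $\int\rho^*\le L$.

Every compactly supported $C^k$ density satisfies this for large $L$. Write

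$$U:=\{z:\operatorname{dist}(z,K)<1\},\qquad \mathcal Y:=\{y:\|y\|\le R\},\qquad \mathcal D:=\mathbb R^{p_1}\times\mathcal Y\times U.$$

**Assumption 2 (Smoothness and convexity).**

(a) $f\in C^{k+1}$ and $g\in C^{k+2}$ on $\mathbb R^{p_1}\times\mathbb R^{p_2}\times U$. On $\mathcal D$, all their derivatives of orders $1,\dots,k+1$ and $1,\dots,k+2$, respectively, are bounded by $L$, and $f$ is bounded below.

(b) For all $x$ and all $z\in U$, the function $g(x,\cdot,z)$ is convex and $\emptyset\ne\mathcal S(x,z)\subseteq\mathcal Y$.

**Assumption 3 (Curvature or heterogeneity).** Inequality (3) holds on $\mathcal D$.

Throughout, $C$ denotes constants bounded by a power of $2LN/\sigma$ whose exponent depends only on $k$. They have no other dependence on $p_1$ or $p_2$.

**Theorem 1 (Heterogeneity replaces LLSC).** *Under Assumptions 1–3:*

*(a) For each $x$, the set $\mathcal S(x,z)$ is almost surely a singleton.*

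*(b) The function $(x,\mu)\mapsto\Phi_\mu(x)$ is $C^{k+1}$ on $\mathbb R^{p_1}\times[0,1]$, including at $\mu=0$. Its derivatives of orders $1,\dots,k+1$ are bounded by $C$.*

*(c) For all $x$ and $\mu\in(0,1]$, we have $\mathbb E\|\nabla_x\phi_\mu(x,z)\|^2\le C/\mu$.*

Part (b) is not obtained by differentiating (2) under the expectation. In Section 5, each agent's hyper-objective has a jump, and the mean of the agents' derivatives differs from $\nabla\Phi$.

Since $\Phi$ is linear in $f$, part (b) gives $\|\nabla^{k+1}\Phi\|\le C\|f\|_{C^{k+1}}$. Estimates of this form break down if (3) fails at a single solution.

**Proposition 2 (Necessity).** *Let $g=g_0(y,z)-\langle x,y\rangle$, where $g_0\in C^\infty$ is convex in $y$. Suppose that minimizers exist for $\|x\|<1$, and fix a measurable selection. Let $\rho$ be continuous, with $\rho(z_0)>0$ and $\nabla_yg_0(y_0,z_0)=0$. Suppose that, at $(y_0,z_0)$, the matrix in (3) is singular and $\det\nabla^2_{yy}g_0$ vanishes only to finite order.*

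*Then, for every sufficiently large $j$, there is no constant $A$ such that every $f=f(y,z)\in C_c^\infty$ yields $\Phi\in C^j$ with $\|\nabla^j\Phi\|\le A\|f\|_{C^j}$ on the unit ball.*

The next result relates the agents' regularized hypergradients to $\nabla\Phi$.

**Theorem 3 (Uniform estimation).** *Let Assumptions 1–3 hold. Let $0<\mu\le1/k$, $D\ge1$, $\delta\in(0,1)$, and $\Lambda:=p_1\log(3D/\mu^{k+3})+\log(2/\delta)$. With probability at least $1-\delta$,*

$$\sup_{\|x-x_0\|\le D}\Big\|\frac1m\sum_{i=1}^md_\mu(x,z_i)-\nabla\Phi(x)\Big\|\le C\Big(\mu^k+\sqrt{\frac{\Lambda}{m\mu}}+\frac{\Lambda}{m\mu}\Big).\tag{7}$$

The choice $\mu\asymp m^{-1/(2k+1)}$ gives error $\tilde O(m^{-k/(2k+1)})$. In particular, DUET's stationarity term certifies true stationarity up to $\tilde O(m^{-1/3})$ if the regularizer is stopped at $\mu\asymp m^{-1/3}$.

**Theorem 4 (Convergence of TRIO).** *Let Assumptions 1–3 hold, let $\epsilon,\delta\in(0,1/2]$, and let $\Delta\ge\max\{1,\Phi(x_0)-\inf\Phi\}$. Suppose that*

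$$m\ge C\,p_1\,\epsilon^{-2-1/k}\log\frac{\Delta}{\epsilon\delta}.$$

*With the parameters in (13) below, TRIO satisfies, with probability at least $1-\delta$,*

$$\frac1{mT}\sum_{t=0}^{T-1}\sum_{i=1}^m\|\nabla\Phi(x_{i,t})\|^2\le\epsilon^2,\qquad \max_{t\le T}\frac1m\sum_{i=1}^m\|x_{i,t}-\bar x_t\|^2\le\epsilon^2,$$

*where $\bar x_t:=\frac1m\sum_ix_{i,t}$. It uses at most $C\Delta\,\epsilon^{-2}\log(1/\epsilon)/\sqrt{1-\lambda}$ communication rounds. Each agent evaluates at most $C\Delta\,\epsilon^{-2-1/(2k)}\log(1/\epsilon)$ gradients and Hessian–vector products.*

Run TRIO with accuracy $\epsilon/3$ and $\delta=1/8$. By Markov's inequality, a uniformly chosen iterate is then $\epsilon$-stationary with probability at least $3/4$. No method achieves this with a smaller exponent for $m$.

**Theorem 5 (Lower bound).** *For every $k\ge1$ there are constants $L,\epsilon_0$ and fixed functions $f,g$, with $p_1=p_2=N=\sigma=1$, such that the following holds. For every density on $[-1,1]$ satisfying Assumption 1, Assumptions 2 and 3 hold and $\Phi(0)-\inf\Phi\le2$. Let $\epsilon\le\epsilon_0$. If a possibly randomized rule $\hat x(z_1,\dots,z_m)$ is $\epsilon$-stationary with probability at least $3/4$ for every such density, then*

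$$m\ge\epsilon^{-2-1/k}/288.$$

The rule may know $f$ and $g$, see all the data, and compute without limit.

**Discussion.** These results have several limits.

- They concern the population objective (2), and they need data with a density.
- By Theorem 1(a), they exclude lower levels that have several solutions with positive probability at a fixed $x$. An example is unpenalized overparameterized least squares.
- Theorems 4 and 5 match in $\epsilon$ up to a logarithm. We do not claim optimality in $p_1$, in the constants, or in the number of rounds.
- Unlike DUET, TRIO has inner loops.

## 5 Examples

**1) A pedagogical example.** Let $p_1=p_2=N=1$ and $q(y):=(|y|-1)_+^{k+3}$. Fix three $C^\infty$ functions:

- $\zeta$ is nondecreasing, equals $x$ on $[-1,1]$, satisfies $|\zeta|\le2$, and has $\zeta'=0$ outside $[-2,2]$.
- $\chi$ takes values in $[0,1]$, with $\chi=0$ on $(-\infty,-\frac12]$ and $\chi=1$ on $[\frac12,\infty)$.
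- $\rho_0$ is a density supported in $[-1,1]$, with $\rho_0\ge\frac12$ on $[-\frac12,\frac12]$.

Define

$$g:=q(y)-y\,(\zeta(x)-z),\qquad f:=\int_0^x\zeta-\int_{-\infty}^x\rho_0+\chi(y).\tag{8}$$

For data in $[-1,1]$, Assumption 2 holds with $R=2$, because $q'(2)\ge4>|\zeta(x)-z|$ on $U$. Assumption 3 holds with $\sigma=1$, because $\nabla^2_{yz}g=1$.

The LL solution exceeds $1$ if $z<\zeta(x)$ and is below $-1$ if $z>\zeta(x)$. Thus agent $i$'s hyper-objective jumps by $1$ at $x=z_i$, and has derivative $\zeta-\rho_0$ elsewhere. In contrast,

$$\Phi(x)=\int_0^x\zeta+\int_{-\infty}^x(\rho-\rho_0),\qquad \Phi'=\zeta+\rho-\rho_0.\tag{9}$$

**Proposition 6 (Vanishing regularization gives false certificates).** *In (8), let $\rho=\rho_0$. There is a point $x^\circ$ with $\Phi'(x^\circ)\ge1/2$ such that, for every $m$:*

*(a) Almost surely, $x^\circ$ with the exact LL solutions and zero multipliers satisfies the KKT system of Qin et al. (2025).*

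*(b) $\frac1m\sum_i\nabla_x\phi_\mu(x^\circ,z_i)=0$ with probability at least $1-m\mu\max\rho_0$.*

**2) Meta-learning and hyperparameter optimization.** Let $y\in\mathbb R^{d\times c}$ be a linear head with the Frobenius norm, acting on features $\varphi(x,s)\in\mathbb R^d$. For $z=(s_1,\dots,s_n,z')$, let

$$g(x,y,z)=\sum_{j=1}^n\ell_j\big(x,\,y^\top\varphi(x,s_j)\big)+\Omega(x,y,z').$$

Here $\ell_j(x,\cdot)$ is convex and $\Omega$ is any smooth function that is convex in $y$. Let $u_j$ and $S_j$ denote the gradient and Hessian of $\ell_j$ in its second argument, evaluated at $y^\top\varphi(x,s_j)$.

**Proposition 7.** *Suppose that on $\mathcal D$,*

$$\nabla_s\varphi\,\nabla_s\varphi^\top\succeq\gamma I\ \ (0<\gamma\le1),\qquad \sum_ju_ju_j^\top\succeq a^2I,\qquad S_j\preceq bI.$$

*Then (3) holds with $\sigma=\gamma a^2/(1+bR^2)$.*

Consider softmax regression with classes $0,\dots,c$, where class $0$ has logit zero. Let sample $j$ have class $j$ and weight $\omega_j(x)\ge\omega>0$, for $j=1,\dots,c$. Then $u_j=\omega_j(\pi_j-e_j)$, where $\pi_j$ lists the predicted probabilities of classes $1,\dots,c$. Bounded features give $\|\pi_j\|_1\le1-\pi_0$ for some $\pi_0>0$. Given a unit vector $v$, choose $j$ with $|v_j|=\|v\|_\infty$. Then $|\langle u_j,v\rangle|\ge\omega\pi_0/\sqrt c$, so we may take $a=\omega\pi_0/\sqrt c$.

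Hence one sample per class gives (3) in any feature dimension. For raw features, $\gamma=1$. Learned features need a Jacobian of uniformly full row rank. The term $\Omega$ may contain further samples and a penalty that keeps the minimizers bounded, and this penalty need not be strongly convex.

## 6 Conclusion

For a population of agents, dependence of the LL gradient on the data can substitute for LL curvature. Under condition (3), the true hypergradient exists, and extrapolated quadratic regularization finds stationary points at the communication rate known under LLSC. The cost of dropping LLSC appears in the number of agents, whose optimal exponent is $2+1/k$.

## Appendix A: Proof of Main Results

Steps 1–3 prove Theorem 1. The LL solution is not a smooth function of the data, but the solution and the data are both smooth functions of an auxiliary variable $w$. Integrating over $w$ removes the inverse Hessian from the hypergradient. Steps 4–8 prove the remaining results. Lemmas 2–4 are in Appendix B.

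### Step 1: Parametrizing the LL solutions

Write $\theta=(x,\mu)\in\Theta:=\mathbb R^{p_1}\times[0,1]$ and $\psi:=g+\frac\mu2\|y\|^2$. For $z\in U$, every minimizer of $\psi(\theta,\cdot,z)$ lies in $\mathcal Y$. For $\mu>0$ this follows by comparing $y_\mu$ with any $y^*\in\mathcal S(x,z)$, which gives $\|y_\mu\|\le\|y^*\|$.

Put $\tau:=1/(8NL^2)$ and $W:=\{w:\operatorname{dist}(w,K)<1/4\}$.

**Lemma 1.** *For each $(\theta,w)\in\Theta\times W$, the system*

$$\nabla_y\psi(\theta,y,z)=0,\qquad z-\tau\nabla_zg(x,y,z)=w\tag{10}$$

*has exactly one solution $(Y,Z)$ in $\mathbb R^{p_2}\times U$. Moreover:*

*(i) $Y\in\mathcal Y$ and $\|Z-w\|\le\tau L\le1/(8L)$.*

*(ii) $(Y,Z)$ is $C^{k+1}$ in $(\theta,w)$, with derivatives of orders $1,\dots,k+1$ bounded by $C$.*

*(iii) $J:=\nabla_wZ$ is symmetric with $0\preceq J\preceq(1+1/N)I$, and $J\succ0$ if $\mu>0$.*

*Proof.* *Existence.* Consider the game

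$$\min_{y\in\mathcal Y}\ \max_{\|z-w\|\le1/2}\ \psi(\theta,y,z)-\frac1{2\tau}\|z-w\|^2.$$

The ball for $z$ lies in $U$. The payoff is continuous, convex in $y$, and concave in $z$ because $\tau L<1$. Its saddle points therefore form a nonempty convex set.

At a saddle point, $y$ minimizes $\psi(\theta,\cdot,z)$ over $\mathcal Y$, and hence over $\mathbb R^{p_2}$. Testing the optimality of $z$ in the direction $w-z$ gives $\|z-w\|^2/\tau\le L\|z-w\|$. So $z$ is interior to its ball, and (10) holds.

Conversely, a solution of (10) in $\mathbb R^{p_2}\times U$ has $y\in\mathcal Y$ by convexity. It therefore has $\|z-w\|\le\tau L$ and is a saddle point. Thus the solutions form a nonempty convex set, and all of them satisfy (i).

*Uniqueness and smoothness.* At a solution, set

$$H:=\nabla^2_{yy}\psi,\qquad B:=\nabla^2_{yz}g,\qquad Q:=I-\tau\nabla^2_{zz}g.$$

Since $\|Q-I\|\le1/(8N)$, we have $\frac12I\preceq Q^{-1}\preceq(1+1/N)I$. The Jacobian of (10) in $(y,z)$ is

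$$\begin{pmatrix}H&B\\-\tau B^\top&Q\end{pmatrix}.$$

By $H\succeq0$ and (3), the Schur complement of $Q$ satisfies

$$H+\tau BQ^{-1}B^\top\succeq\frac\tau2\,(H+BB^\top)\succeq\frac{\tau\sigma}2I.$$

The Jacobian is therefore invertible, with inverse bounded by $C$, including at $\mu=0$. So every solution is isolated. A nonempty convex set of isolated points is a singleton, which proves uniqueness.

The left sides of (10) are $C^{k+1}$, with derivatives bounded by $C$ on $\mathcal D$. The implicit function theorem and repeated differentiation of (10) give (ii).

*The matrix $J$.* For $\mu>0$, the matrix $H$ is invertible. Differentiating (10) in $w$ gives $\nabla_wY=-H^{-1}BJ$, and then

$$J=(Q+\tau B^\top H^{-1}B)^{-1}.$$

Hence $0\prec J\preceq Q^{-1}$. The case $\mu=0$ follows by continuity. ∎

### Step 2: Almost-sure uniqueness

Fix $x$. The value function $v(z):=\min_{y\in\mathcal Y}g(x,y,z)$ is locally Lipschitz on $U$. By Rademacher's theorem, it is differentiable at almost every $z\in K$.

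Take such a $z$ and any $y\in\mathcal S(x,z)$. The function $g(x,y,\cdot)-v$ is nonnegative and vanishes at $z$, so $\nabla_zg(x,y,z)=\nabla v(z)$. Hence $(y,z)$ solves (10) with $\mu=0$ and $w=z-\tau\nabla v(z)\in W$. This $w$ does not depend on $y$, so Lemma 1 shows that $y$ is unique. This proves Theorem 1(a).

As $\mu\downarrow0$, every limit point of $y_\mu(x,z)\in\mathcal Y$ minimizes $g(x,\cdot,z)$. So $y_\mu\to y^*$ almost surely, and dominated convergence gives

$$\lim_{\mu\downarrow0}\Phi_\mu(x)=\Phi(x).\tag{11}$$

### Step 3: A hypergradient formula without matrix inverses

Let $\mu>0$ and write $\phi(\theta,z):=\phi_\mu(x,z)$. This function is $C^{k+1}$, and $K$ is compact. Thus $\nabla_\theta\Phi_\mu(x)=\mathbb E\nabla_\theta\phi(\theta,z)$.

Define $\Gamma(z):=z-\tau\nabla_zg(x,y_\mu(x,z),z)$. By (10), $\Gamma(Z(\theta,w))=w$, so $Z(\theta,\cdot)$ is injective. If $z\in K$, then $\Gamma(z)\in W$, and uniqueness gives $Z(\theta,\Gamma(z))=z$. Since $J\succ0$, the map $Z(\theta,\cdot)$ is a diffeomorphism from $W$ onto an open set containing $K$.

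On all of $\Theta\times W$, define $F(\theta,w):=f(x,Y,Z)$ and

$$P:=\det(J)\,\nabla_\theta F-(\nabla_\theta Z)^\top\operatorname{adj}(J)\,\nabla_wF,$$

where $\operatorname{adj}$ denotes the adjugate. For $\mu>0$ we have $F=\phi(\theta,Z)$, so

$$\nabla_wF=J\nabla_z\phi,\qquad\nabla_\theta F=\nabla_\theta\phi+(\nabla_\theta Z)^\top\nabla_z\phi.$$

It follows that $P=\det(J)\,(\nabla_\theta\phi)(\theta,Z)$. Substituting $z=Z(\theta,w)$ yields, for $\mu>0$,

$$\nabla_\theta\Phi_\mu(x)=G(\theta):=\int_WP\,\rho(Z)\,dw,\qquad\mathbb E\|\nabla_\theta\phi\|=\int_W\|P\|\,\rho(Z)\,dw.\tag{12}$$

By Lemma 1(ii)–(iii) and Lemma 2, $P$ is $C^k$ on all of $\Theta\times W$, with derivatives of orders $0,\dots,k$ bounded by $C$. By Lemma 1(i), the $\theta$-derivatives of $P\rho(Z)$ of these orders are bounded by $C\rho^*(w)$. So $G$ is $C^k$ on $\Theta$, including at $\mu=0$. Its derivatives of orders $0,\dots,k$ are bounded by $C\int\rho^*\le C$.

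For $\theta=(x,\mu)$ and $\theta'=(x',\mu')$ with $\mu,\mu'>0$,

$$\Phi_{\mu'}(x')-\Phi_\mu(x)=\int_0^1\big\langle G(\theta+t(\theta'-\theta)),\,\theta'-\theta\big\rangle\,dt.$$

By (11) and the continuity of $G$, this identity extends to all $\theta,\theta'\in\Theta$. Hence $G$ is the gradient on $\Theta$, which proves Theorem 1(b).

The second identity in (12) gives $\mathbb E\|\nabla_x\phi_\mu\|\le C$. Lemma 3 gives $\|\nabla_x\phi_\mu\|\le2L^2/\mu$ pointwise. Multiplying the two bounds proves Theorem 1(c). ∎

### Step 4: Proof of Theorem 3

The bias is a $k$-th finite difference in $\mu$. By Theorem 1(b),

$$\|\nabla\Phi(x)-\mathbb Ed_\mu(x,z)\|=\Big\|\sum_{j=0}^k(-1)^j\binom kj\nabla\Phi_{j\mu}(x)\Big\|\le\mu^k\sup_{\nu\in[0,1]}\|\partial_\nu^k\nabla\Phi_\nu(x)\|\le C\mu^k.$$

By Theorem 1(c) and Lemma 3, we have $\mathbb E\|d_\mu\|^2\le C/\mu$ and $\|d_\mu\|\le C/\mu$, and $d_\mu$ is $C/\mu^3$-Lipschitz in $x$.

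Take a $\mu^{k+3}$-net of the ball $\|x-x_0\|\le D$ with at most $(3D/\mu^{k+3})^{p_1}$ points. Lemma 4 and a union bound show that, with probability at least $1-\delta$,

$$\Big\|\frac1m\sum_id_\mu(x,z_i)-\mathbb Ed_\mu(x,z)\Big\|\le C\Big(\sqrt{\frac\Lambda{m\mu}}+\frac\Lambda{m\mu}\Big)$$

at every point of the net. Passing from the net to the whole ball adds at most $C\mu^k$. ∎

### Step 5: Proof of Theorem 4

Fix $C_1\ge1$ at least as large as the constant in (7), and such that

$$\|\nabla^2\Phi\|\le C_1,\qquad\|d_\mu\|\le C_1/\mu,\qquad\operatorname{Lip}_x(d_\mu)\le C_1/\mu^3.$$

Set

$$\alpha=\frac1{C_1},\qquad\mu=\frac1k\Big(\frac\epsilon{12C_1}\Big)^{1/k},\qquad T=\Big\lceil\frac{8C_1\Delta}{\epsilon^2}\Big\rceil,\qquad\eta=\frac{\epsilon\mu^4}{32C_1}.\tag{13}$$

Let $r$ be the least degree for which the right side of (6) is at most $\eta$.

*Consensus.* Let $e_t^2:=\frac1m\sum_i\|x_{i,t}-\bar x_t\|^2$. Since $\alpha\|d_{i,t}\|\le2/\mu$, inequality (6) gives $e_{t+1}\le\eta(e_t+2/\mu)$. As $e_0=0$ and $\eta\le1/2$, induction gives

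$$e_t\le\frac{4\eta}\mu=\frac{\epsilon\mu^3}{8C_1}.$$

*Gradient error.* With $\bar d_t:=\frac1m\sum_id_{i,t}$, we have $\bar x_{t+1}=\bar x_t-\alpha\bar d_t$. So $\bar x_t$ always stays within $D:=2T/\mu$ of $x_0$.

For this $D$, we have $\Lambda\le Cp_1\log(\Delta/(\epsilon\delta))$. The hypothesis on $m$ therefore ensures $m\ge144C_1^2\Lambda/(\mu\epsilon^2)$, which makes the right side of (7) at most $\epsilon/4$. On the event in Theorem 3,

$$\|\bar d_t-\nabla\Phi(\bar x_t)\|\le\frac\epsilon8+\frac{C_1}{\mu^3}e_t+\frac\epsilon4\le\frac\epsilon2.$$

*Descent.* Since $\Phi$ is $C_1$-smooth,

$$\Phi(\bar x_{t+1})\le\Phi(\bar x_t)-\frac\alpha2\|\nabla\Phi(\bar x_t)\|^2+\frac\alpha2\|\bar d_t-\nabla\Phi(\bar x_t)\|^2.$$

Summing over $t$ gives

$$\frac1T\sum_{t<T}\|\nabla\Phi(\bar x_t)\|^2\le\frac{2C_1\Delta}T+\frac{\epsilon^2}4\le\frac{\epsilon^2}2.$$

By Minkowski's inequality, the root mean square of $\|\nabla\Phi(x_{i,t})\|$ is at most $\epsilon/\sqrt2+C_1\max_te_t<\epsilon$.

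*Cost.* There are $Tr$ rounds, and $r\le C\log(1/\epsilon)/\sqrt{1-\lambda}$.

By Lemma 3, it suffices in each local estimate to find points of $\mathcal Y$ within $\epsilon\mu^2/C$ of each $y_{j\mu}$, and to solve the linear systems in (4) to accuracy $\epsilon/C$. All these problems have condition number at most $2L/\mu$. Use the accelerated projected gradient method on $\mathcal Y$ (Lan, 2020, Chapter 3) for the former and conjugate gradients for the latter. Each needs $O(\sqrt{L/\mu}\,\log(C/\epsilon))$ steps. Multiplying by $kT$ gives the stated count. ∎

### Step 6: Proof of Theorem 5

Use the instance (8). By (9), $\Phi(0)\le1$ and $\inf\Phi\ge-1$.

Fix $b\in C^\infty$ supported in $[-1,1]$, with $|b|\le1$, $\int b=0$, and $b=1$ on $[-\frac14,\frac14]$. Put

$$\nu:=4\epsilon^{1/k},\qquad\rho_1(z):=\rho_0(z)+3\epsilon\,b(z/\nu).$$

For $\epsilon\le\epsilon_0:=8^{-k}$, we have $\nu\le1/2$ and $3\epsilon<1/2$, so $\rho_1$ is a density. Since $\epsilon\nu^{-j}\le1$ for $j\le k$, both $\rho_0$ and $\rho_1$ satisfy Assumption 1 with an $L$ that depends only on $k$.

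By (9), the $\epsilon$-stationary set under $\rho_0$ is $[-\epsilon,\epsilon]$. Under $\rho_1$, we have $\Phi'\ge2\epsilon$ on this interval, because $\epsilon\le\nu/4$. So the event $|\hat x|\le\epsilon$ has probability at least $3/4$ under $\rho_0$ and at most $1/4$ under $\rho_1$. The two laws of the sample are therefore at total variation distance at least $1/2$.

On the other hand,

$$\mathrm{KL}(\rho_1\|\rho_0)\le\int\frac{(\rho_1-\rho_0)^2}{\rho_0}\le2\cdot9\epsilon^2\cdot2\nu=144\,\epsilon^{2+1/k}.$$

Pinsker's inequality gives $1/4\le72\,m\,\epsilon^{2+1/k}$, as claimed. ∎

### Step 7: Proof of Proposition 2

Both terms in (3) are positive semidefinite. Hence some unit vector $v$ satisfies $\nabla^2_{yy}g_0\,v=0$ and $\nabla^2_{zy}g_0\,v=0$ at $(y_0,z_0)$.

Let $\mathcal B_t$ be the ball of radius $t$ about $(y_0,z_0)$, and let $t\downarrow0$. On $\mathcal B_{2t}$,

$$\|\nabla_yg_0\|=O(t),\qquad|\langle v,\nabla_yg_0\rangle|=O(t^2).$$

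Choose $f_t\ge0$ supported in $\mathcal B_{2t}$, equal to $1$ on $\mathcal B_t$, and with $\|f_t\|_{C^j}=O(t^{-j})$. Let $\Phi^{(t)}$ be its population objective.

Every LL solution satisfies $x=\nabla_yg_0(y,z)$. So $\Phi^{(t)}$ vanishes unless $\|x\|=O(t)$ and $|\langle v,x\rangle|=O(t^2)$. If the constant $A$ existed, Taylor expansion along $v$ from a point just outside this slab would give

$$\sup\Phi^{(t)}=O(t^{2j}\cdot t^{-j})=O(t^j).$$

Now fix $z$. Where $\det\nabla^2_{yy}g_0>0$, the point $y$ is the unique LL solution for $x=\nabla_yg_0(y,z)$. In particular, $y\mapsto x$ is injective there. A change of variables gives

$$\int_{\|x\|<1}\Phi^{(t)}(x)\,dx\ \ge\iint_{\mathcal B_t}\rho(z)\det\nabla^2_{yy}g_0\,dy\,dz\ \ge\ c_0\,t^{p_2+N+l}$$

for some $c_0>0$, where $l$ is the vanishing order of the determinant. The last step holds because the determinant is nonnegative and its leading Taylor term is nonzero. The two bounds contradict each other when $j>p_2+N+l$. ∎

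### Step 8: Proofs of Propositions 6 and 7

*Proposition 6.* The function $\nabla_xf=\zeta-\rho_0$ is nonpositive at $1/2$ and positive at $1$. Let $x^\circ\in[1/2,1)$ be a zero. By (9), $\Phi'(x^\circ)=x^\circ\ge1/2$.

Almost surely $z_i\ne x^\circ$ for all $i$, so $|y_i^*|>1$ and $\chi'(y_i^*)=0$. Thus $\nabla_xf$, $\nabla_yf$ and $\nabla_yg$ all vanish at every agent. This proves (a).

By (4), $\nabla_x\phi_\mu(x^\circ,z)$ vanishes unless $|y_\mu|<1/2$. In that case $\mu y_\mu=x^\circ-z$, so $|z-x^\circ|<\mu/2$. A union bound over the agents proves (b). ∎

*Proposition 7.* Let $\|V\|_F=1$ and $\varphi_j:=\varphi(x,s_j)$. Define

$$\kappa:=\sum_j\varphi_j^\top VS_jV^\top\varphi_j,\qquad t_j:=Vu_j+yS_jV^\top\varphi_j.$$

Convexity of $\Omega$ gives $\langle V,\nabla^2_{yy}g\,V\rangle\ge\kappa$. The gradient of $\langle V,\nabla_yg\rangle$ in $s_j$ is $\nabla_s\varphi^\top t_j$. So the quadratic form of the matrix in (3), evaluated at $V$, is at least $\gamma(\kappa+\sum_j\|t_j\|^2)$.

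Since $S_j^2\preceq bS_j$ and $\|y\|\le R$,

$$a\le\Big(\sum_j\|Vu_j\|^2\Big)^{1/2}\le\Big(\sum_j\|t_j\|^2\Big)^{1/2}+R\sqrt{b\kappa}.$$

The Cauchy–Schwarz inequality now gives $a^2\le(1+bR^2)(\kappa+\sum_j\|t_j\|^2)$. ∎

## Appendix B: Supporting Lemmas

**Lemma 2.** *At any $N\times N$ matrix $J$ with $\|J\|\le1+1/N$, both $|\det J|$ and $\|\operatorname{adj}J\|$ are at most $e^2$. For $j\ge1$, the $j$-th derivatives of $\det$ and $\operatorname{adj}$ at $J$ have norm at most $e^2(jN)^j$.*

*Proof.* A complex matrix $A$ with $\|A\|\le1+2/N$ satisfies $|\det A|\le\|A\|^N\le e^2$ and $\|\operatorname{adj}A\|\le\|A\|^{N-1}\le e^2$. For $\|E_1\|,\dots,\|E_j\|\le1$, apply Cauchy's estimate to $A=J+\sum_it_iE_i$ on the polydisc $|t_i|\le1/(jN)$. ∎

**Lemma 3** (cf. Ghadimi & Wang, 2018). *Let $\mu\in(0,1]$. On $\mathcal D$, the map $h_\mu$ is bounded by $2L^2/\mu$ and is $4L^3/\mu^2$-Lipschitz in $(x,y)$. The map $\nabla_x\phi_\mu$ is $8L^4/\mu^3$-Lipschitz in $x$.*

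*Proof.* The inverse in (4) has norm at most $1/\mu$, and its derivative has norm at most $L/\mu^2$. Hence $\|h_\mu\|\le L+L^2/\mu$, and the derivative of $h_\mu$ has norm at most $L+2L^2/\mu+L^3/\mu^2$. Finally, implicit differentiation gives $\|\nabla_xy_\mu\|\le L/\mu$. ∎

**Lemma 4** (Pinelis, 1994; in the form of Smale & Zhou, 2007, Lemma 2). *Let $X_1,\dots,X_m$ be i.i.d. random vectors in a Hilbert space, with $\|X_1\|\le b$ almost surely and $\mathbb E\|X_1\|^2\le V$. With probability at least $1-\delta$,*

$$\Big\|\frac1m\sum_iX_i-\mathbb EX_1\Big\|\le\frac{2b\log(2/\delta)}m+\sqrt{\frac{2V\log(2/\delta)}m}.$$
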